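# Matching the optimal graph-adapted false discovery rate procedure without computing it

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$-values have a known dependency graph, the false discovery rate (FDR) can be controlled by the graph-adapted procedures of Nguyen and Fithian (2025), which require maximum independent sets. We ask whether their discoveries can be had without this computation. We show that the optimal graph-adapted procedure is PSPACE-complete. Nevertheless, for every fixed $\varepsilon>0$, there is a randomized procedure that runs in time $m^{2+o(1)}$ on any graph with $m$ nodes and has the same finite-sample FDR guarantee. On every input, it makes all of the optimal procedure's rejections with probability at least $1-\varepsilon$. If the target is the simpler IndBH procedure, the time can also be made polynomial in $1/\varepsilon$. Unless P = NP, no efficient FDR controlling procedure achieves $\varepsilon=0$ for either target.

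## 1 Introduction

The Benjamini–Hochberg (BH) procedure controls the FDR for independent $p$-values, and needs a logarithmic correction under arbitrary dependence (Benjamini and Hochberg, 1995; Benjamini and Yekutieli, 2001). Nguyen and Fithian (2025) treat the cases in between, where a graph records which $p$-values may be dependent. They introduce a class of *graph-adapted* procedures with finite-sample FDR control. Its basic member is IndBH, and its most liberal member is the step-up procedure $\mathrm{SU}_{\mathbb D}$.

These procedures are expensive in the worst case. IndBH is NP-hard, and its implementation relies on the BH rejections splitting into small connected components. The optimal procedure was left unimplemented. An analyst, however, does not need either rejection set exactly. Any larger set with the same FDR guarantee would do. So we ask: *is it hard to make these discoveries, or only hard to make exactly these discoveries?*

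Call an FDR controlling procedure an *$\varepsilon$-cover* of a target if, on every input, it contains the target's rejection set with probability at least $1-\varepsilon$. Our answer is summarized below.

| Target | Computing it | $0$-cover | $\varepsilon$-cover, fixed $\varepsilon$ | $\varepsilon$-cover in time $\mathrm{poly}(m,1/\varepsilon)$ |
|---|---|---|---|---|
| IndBH | NP-hard (known) | NP-hard | time $m^{2+o(1)}$ | yes |
| $\mathrm{SU}_{\mathbb D}$ | PSPACE-complete | NP-hard | time $m^{2+o(1)}$ | no, unless NP ⊆ BPP |

The last entry concerns procedures that never reject a $p$-value equal to one. The positive results assume nothing about the graph or the signals.

Section 2 defines covers and states the results. Section 3 constructs the two covers, Section 4 gives the lower bounds, and Section 5 concludes.

### 1.1 Prior work.

Efficient algorithms for IndBH are known on special graphs. For disjoint cliques it reduces to a procedure of Guo and Sarkar (2020), and Davis and Walther (2026) compute it on interval graphs by dynamic programming. For general graphs, Nguyen and Fithian describe a truncated iteration followed by the random pruning of Fithian and Lei (2022). This takes polynomial time but is not a cover, as Section 5 shows.

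Randomization has been used to enlarge rejection sets by Xu and Ramdas (2023), and e-closure gives deterministic enlargements (Goeman, 2026; Ramdas, 2026). Our lower bound shows that every uniform improvement of IndBH is NP-hard, however it is obtained. Hardt and Ullman (2014) found a computational barrier to statistical validity in the different setting of adaptive queries.

We borrow several ideas. Random exploration of a search tree goes back to Knuth (1975), and our rounding step is the systematic sampling of Madow (1949). The geometric odds in Section 3.2 are in the spirit of the exponential mechanism (McSherry and Talwar, 2007). The distribution in Section 4.1 resembles the extremal distributions of Shearer (1985), and the recursion in Section 4.2 resembles the game Node Kayles (Schaefer, 1978).

## 2 Covers of graph-adapted procedures

### 2.1 The dependency graph model

Fix $m\ge3$ and $\alpha\in(0,1)$. Let $\mathbb D$ be a graph on $[m]$. Write $N_i$ for the neighborhood of $i$, including $i$, and $N_i^\circ=N_i\setminus\{i\}$. We call $\mathbb D$ a *dependency graph* for $p$ if each $p_i$ is independent of $(p_j)_{j\notin N_i}$.

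A procedure returns a rejection set $\mathcal R(p)$, possibly using independent randomness. Put $X_i=1\{i\in\mathcal R\}/|\mathcal R|$, with $0/0=0$. The procedure is *valid* if
$$\mathrm{FDR}=\sum_{i\in\mathcal H_0}\mathbb E X_i\le \frac{\alpha|\mathcal H_0|}{m}$$
whenever $\mathbb D$ is a dependency graph for $p$ and the $p$-values indexed by $\mathcal H_0$ are superuniform.

#### 2.1.1 Notation

Throughout, we write
$$x_i=mp_i/\alpha,\qquad Q(r)=\{i:x_i\le r\},\qquad W^i=W\setminus N_i^\circ\quad(W\subseteq[m]).$$
To *mask* a $p$-value is to replace it by one, and $\mathbf 1^Ap$ is $p$ with the entries in $A$ masked.

#### 2.1.2 Graph-adapted procedures

Nguyen and Fithian call a deterministic procedure *$\mathbb D$-adapted* if it has three properties:

- *Self-consistency:* $i\in\mathcal R(p)$ implies $x_i\le|\mathcal R(p)|$.
- *Monotonicity:* decreasing $p$-values can only enlarge $\mathcal R(p)$.
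- *Neighbor-blindness:* masking $N_i^\circ$ does not change whether $i$ is rejected.

Such procedures are valid (their Theorem 1). A *certificate* is a nonempty independent set $I$ of $\mathbb D$ with $I\subseteq Q(|I|)$. IndBH rejects the union of all certificates, and is $\mathbb D$-adapted. Their *gap chasing* iterates,
$$\mathcal R^{(1)}=\mathrm{BH}(\alpha),\qquad \mathcal R^{(k+1)}(p)=\big\{i:x_i\le|\{i\}\cup\mathcal R^{(k)}(\mathbf 1^{N_i^\circ}p)|\big\},$$
decrease to the largest $\mathbb D$-adapted procedure, $\mathrm{SU}_{\mathbb D}$ (their Theorem 3).

Let $F(W)$ be the rejection set of $\mathrm{SU}_{\mathbb D}$ when everything outside $W$ is masked. Then
$$F(W)=\big\{i\in W:x_i\le|\{i\}\cup F(W^i)|\big\}.\tag{1}$$

We also use the superuniformity lemma of Blanchard and Roquain (2008), in the form of Ramdas et al. (2019, Lemma 1), applied to a masked vector.

**Lemma 1.** *Let $\mathbb D$ be a dependency graph for $p$, and let $p_i$ be superuniform. If $b\ge0$ is a coordinatewise nonincreasing function of $(p_j)_{j\in[m]^i}$, then*
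$$\mathbb E\big[1\{x_i\le b\}/b\big]\le\alpha/m,$$
*where the ratio is read as zero when $b=0$.*

### 2.2 Covers

**Definition.** A valid procedure $\mathcal R$ is an *$\varepsilon$-cover* of $\mathcal R^*$ if $\mathbb P\{\mathcal R(p)\supseteq\mathcal R^*(p)\}\ge1-\varepsilon$ for every graph and every fixed $p$. Both procedures use the same level $\alpha$.

#### 2.2.1 Main results

**Theorem 1.** *For $0<\varepsilon\le1/2$, there is an $\varepsilon$-cover of $\mathrm{SU}_{\mathbb D}$, and hence of every $\mathbb D$-adapted procedure, with running time*
$$m^2\exp\big\{O\big(\varepsilon^{-3}\log^2(\varepsilon^{-1}\log m)\big)\big\}.$$

This is $m^{2+o(1)}$ even for $\varepsilon=(\log m)^{-1/4}$.

**Theorem 2.** *For $0<\varepsilon\le1/2$, there is an $\varepsilon$-cover of IndBH with running time $m^2(\varepsilon^{-1}\log m)^{O(1)}$.*

**Theorem 3.** *Fix a rational $\alpha\in(0,1/8]$, and let the input be a graph and a rational vector $p$.*

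*(a) Deciding whether $\mathrm{SU}_{\mathbb D}$ rejects a given hypothesis is PSPACE-complete.*

*(b) Unless P = NP, IndBH has no polynomial-time $0$-cover. Unless NP ⊆ BPP, no algorithm gives $\varepsilon$-covers of IndBH in time polynomial in the input length and $\log(1/\varepsilon)$. Both claims hold even if validity is weakened to $\mathrm{FDR}\le\alpha$ under the global null.*

*(c) Unless NP ⊆ BPP, no algorithm that never rejects a $p$-value equal to one gives $\varepsilon$-covers of $\mathrm{SU}_{\mathbb D}$ in time polynomial in the input length and $1/\varepsilon$.*

#### 2.2.2 Remarks

**Power.** Under any distribution, the cover in Theorem 1 rejects each hypothesis with at least $1-\varepsilon$ times the probability that $\mathrm{SU}_{\mathbb D}$ does. Our covers do not pad their output with large $p$-values: both always return a subset of the $\mathrm{BH}((1+\varepsilon)\alpha)$ rejections.

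**Positive dependence.** Our validity proofs use the law of $p$ only through Lemma 1. They therefore also hold under Nguyen and Fithian's partial positive regression dependence, where that lemma remains true.

**Approximation from inside fails.** Suppose all $x_i=r$ and $\mathrm{SU}_{\mathbb D}$ rejects something. Take a minimal $W$ with $F(W)\ne\varnothing$. Neighbor-blindness forces $W^i=W$ for all $i\in F(W)$, so $F(W)$ is an independent set of size at least $r$. Any procedure lying between $\mathrm{IndBH}(\alpha/c)$ and $\mathrm{SU}_{\mathbb D}(\alpha)$ thus approximates the independence number within a factor $O(c)$. This is NP-hard even for $c=m^{0.99}$ (Zuckerman, 2007).

**Cost model.** Theorems 1 and 2 count arithmetic operations, adjacency look-ups and random draws at unit cost. All probabilities used are rational, so a Turing machine can make the draws by rejection sampling with polynomial overhead. If a draw takes too long it returns $\varnothing$, which preserves validity.

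## 3 Covering procedures

Both constructions use the parameters
$$\gamma=1/\lceil12/\varepsilon\rceil,\qquad\lambda=1+\gamma,\qquad L=\lceil\log_\lambda m\rceil,\qquad r_j=\lambda^j\quad(0\le j\le L).$$
We begin with the simpler target.

### 3.1 BranchBH

IndBH asks whether $Q(r)^i$ contains an independent set of size $r$. We replace this question by a probability that can be estimated by simulation.

Put $\eta=\gamma^2/(12(L+1))$ and $\delta=4\eta^2$. For an integer $r\ge1$, consider a branching process whose individuals have types $W\subseteq[m]$. For each $i\in W$ independently, an individual of type $W$ has a child of type $W^i$ with probability $1/r$. Each individual is independently *marked* with probability $\delta$.

Let $f_r(W)\ge\delta$ be the probability that the tree started from $W$ contains a mark, and put $\pi_r(W)=\min\{1,f_r(W)/\eta\}$.

**Lemma 2.** *The function $f_r$ is nondecreasing in $W$. If $W$ contains an independent set of size $r$, then $f_r(W)\ge2\eta$. For every $W$,*
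$$\sum_{i\in W}\pi_r(W^i)\ge r\{\pi_r(W)-4\eta\}.\tag{2}$$

*Proof.* If $W\subseteq W'$, the tree from $W$ can be coupled as a subtree of the tree from $W'$. This gives monotonicity.

If $I$ is independent of size $r$, then $I^i=I$ for $i\in I$. So $f=f_r(I)$ satisfies
$$1-f=(1-\delta)(1-f/r)^r\le e^{-\delta-f}.$$
Either $f>1/2$, or $\delta\le-\log(1-f)-f\le f^2$. In both cases $f\ge2\eta$.

Finally, a union bound gives $f_r(W)\le\delta+r^{-1}\sum_{i\in W}f_r(W^i)$. Divide by $\max\{\eta,f_r(W)\}$, which is at least $\max\{\eta,f_r(W^i)\}$, to obtain (2). ∎

A *trial* from $W$ grows the tree, and succeeds as soon as it finds a mark or reaches $n_1=\lceil\delta^{-1}\log(3/(\eta\delta))\rceil$ individuals. Its success probability is nondecreasing in $W$. Since $(1-\delta)^{n_1}\le\eta\delta/3$, this probability lies between $f_r(W)$ and $(1+\eta/3)f_r(W)$.

By the Chernoff bound, $n_0=O(\eta^{-4}\log(mL/\gamma))$ trials give a success frequency within a factor $1\pm\eta$ of $f_r(W)$, except with probability $\gamma/(m(L+1))$.

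The **BranchBH** procedure performs Steps 1 and 2 independently for each integer $r$ in $\mathcal G=\{\lceil r_0\rceil,\dots,\lceil r_L\rceil\}$, and then performs Step 3.

1. For each $i\in Q(\lambda r)$, let $\hat f$ be the success frequency in $n_0$ trials from $Q(\lambda r)^i$, and set $y_{i,r}=\min\{1,\hat f/\eta\}$. Let $\sigma_r=\max_i y_{i,r}$, or zero if $Q(\lambda r)$ is empty.
2. With probability $1-\sigma_r$, set $Z_r=\varnothing$. Otherwise, lay half-open intervals of lengths $y_{i,r}/\sigma_r$ end to end, and let $Z_r$ index those that meet a uniformly shifted copy of $\mathbb Z$.
3. If every nonempty $Z_r$ has at least $r/\lambda$ elements, return $\bigcup_rZ_r$ with probability $\lambda^{-2}$. In all other cases return $\varnothing$.

Step 2 includes $i$ with probability $y_{i,r}$. When $Z_r$ is nonempty, its size is $\sum_iy_{i,r}/\sigma_r$ rounded up or down without bias.

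*Proof of Theorem 2.* **Validity.** Fix a null $i$. Let $\rho_r(p)$ be the mean of $\min\{1,\hat f/\eta\}$ for trials from $Q(\lambda r)^i$. It is a nonincreasing function of $(p_j)_{j\in[m]^i}$. Given $p$, the events $\{i\in Z_r\}$ are independent, with probabilities $\rho_r(p)1\{x_i\le\lambda r\}$.

Take independent uniforms $U_r$ and put $b=\max\{r\in\mathcal G:U_r\le\rho_r(p)\}$, where an empty maximum is zero. Given $p$, the largest $r$ with $i\in Z_r$ is distributed as $b\,1\{x_i\le\lambda b\}$. Step 3 therefore gives
$$\mathbb EX_i\le\lambda^{-2}\,\mathbb E\left[\frac{1\{x_i\le\lambda b\}}{b/\lambda}\right]=\mathbb E\left[\frac{1\{x_i\le\lambda b\}}{\lambda b}\right]\le\frac\alpha m,$$
by Lemma 1 applied conditionally on the $U_r$.

**Containment.** With probability at least $1-\gamma$, all estimates are accurate within a factor $1\pm\eta$. Condition on such estimates.

Let $I$ be a certificate, and choose $r\in\mathcal G$ with $r\le|I|\le\lambda r$. For $i\in I$ we have $I\subseteq Q(\lambda r)^i$, so Lemma 2 gives $y_{i,r}=1$. Hence $I\subseteq Z_r$.

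It remains to check Step 3. For each $r$, monotonicity gives $\sigma_r\le(1+\eta)\pi_r(Q(\lambda r))$. Together with (2), this yields $r\sigma_r-\sum_iy_{i,r}\le6\eta r$. Since $r$ is an integer,
$$\mathbb E\big[(r-|Z_r|)_+1\{Z_r\neq\varnothing\}\big]=\Big(r\sigma_r-\sum_iy_{i,r}\Big)_+\le6\eta r.$$
By Markov's inequality, $\mathbb P(0<|Z_r|<r/\lambda)\le12\eta/\gamma=\gamma/(L+1)$. The total failure probability is at most $\gamma+\gamma+(1-\lambda^{-2})\le4\gamma\le\varepsilon$.

**Time.** We generate at most $m(L+1)n_0n_1$ individuals, at cost $O(m)$ each. The output is self-consistent at level $\lambda^2\alpha$, and so is contained in $\mathrm{BH}((1+\varepsilon)\alpha)$. ∎

### 3.2 ChaseBH

The optimal procedure can reject far more than IndBH, because each rejection raises other thresholds. To cover it, we truncate the recursion (1) at a random depth and estimate its counts by sampling.

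A rejected hypothesis can verify one round fewer than the procedure used. We choose the law of the depth so that one round makes little difference. Drawing depths independently for different ranges of thresholds keeps them of order $\log\log m$.

#### 3.2.1 The procedure

Call $j\in\{0,\dots,L\}$ a *scale*, and write $Q_j=Q(r_j)$. Put
$$B=\gamma^{-2},\qquad C=\frac{L+1}{\gamma},\qquad\omega_k=\frac{\gamma^3(1+\gamma^3)^{k-1}}{L+1}.$$
Let $K$ be the least integer with $\omega_K\ge1/\gamma$, so that $K=O(\gamma^{-3}\log(L/\gamma))$. Summing the geometric series gives
$$\omega_{h+1}=\frac{\gamma^3}{L+1}+\gamma^3\sum_{k=1}^h\omega_k\qquad(h\ge0).\tag{3}$$

**Samples.** Let $M=\lceil c_0\gamma^{-2}K\log(mL/\gamma)\rceil$ for a large absolute constant $c_0$, and put $q_j=\min\{1,M/r_j\}$. For each scale $j$ and each $k\in[K]$, draw a set $T_{j,k}$ by including every node independently with probability $q_j$.

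**Scores.** Scale $j$ is *crowded* in $W$ if $|W\cap Q_j|\ge Cr_j$. We define scores $h_j(W)\in\{0,\dots,K\}$ by deciding, for $k=1,\dots,K$ in turn, whether $h_j(W)\ge k$. Put
$$A_{j,k}(W)=\bigcup_{u\le j}\big\{i\in W\cap Q_u:\ u\text{ is crowded in }W\ \text{ or }\ h_u(W^i)\ge k-1\big\}.$$
Then $h_j(W)\ge k$ means that $h_j(W)\ge k-1$ and
$$j\text{ is crowded in }W\quad\text{or}\quad|A_{j,k}(W)\cap T_{j,k}|\ge q_jr_j/\lambda^2.$$
By induction on $k$, the score $h_j(W)$ is nondecreasing in $W$ and is a nonincreasing function of $(p_i)_{i\in W}$.

**Tickets.** A *ticket* is a pair of integers $(a,k)$ with $-B<a\le L$ and $k\in[K]$. Its *window* $J_a$ is the set of scales $j$ with $a\le j<a+B$. Each ticket is independently *present* with probability $\omega_k/(1+\omega_k)$. Define
$$\beta(W)=\max\{j:\ j\in J_a\text{ and }h_j(W)\ge k\text{ for some present ticket }(a,k)\},$$
with $\max\varnothing=-\infty$.

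The **ChaseBH** procedure is as follows.

1. Compute $\beta=\beta([m])$. If it is finite, choose a present ticket $(a,k)$ attaining it, and compute $A=A_{\beta,k}([m])$.
2. If $\beta$ is finite and $|A|\ge r_\beta/\lambda^3$, return $A$ with probability $\{\lambda^3(1+6\gamma)\}^{-1}$. In all other cases return $\varnothing$.

The procedure also returns $\varnothing$ if it exceeds the time bound of Theorem 1.

#### 3.2.2 FDR control

**Proposition 1.** *ChaseBH is valid, conditionally on any realization of the samples.*

*Proof.* Fix the samples, the vector $p$ and a null $i$. Until the last step, probabilities refer to the tickets. Let $\tilde X_i$ be the value of $X_i$ without the final coin toss or the time limit. Let $j_0$ be the least scale with $i\in Q_{j_0}$. If there is none, then $\tilde X_i=0$.

Write $h'_u=h_u([m]^i)$ and $\beta'=\beta([m]^i)$, so that $\beta'\le\beta$. Put $P_u=\mathbb P(\beta'=u)$ and $P_{<u}=\mathbb P(\beta'<u)$.

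The *value* of a ticket $(a,k)$ is the largest $v\in J_a$ with $h'_v\ge k$, or $-\infty$ if there is none. Thus $\beta'$ is the largest value of a present ticket. By independence,
$$\mathbb P\{(a,k)\text{ present},\ \beta'<u\}\le\omega_kP_{<u},\qquad P_u\ge P_{<u}\sum_{(a,k)\text{ of value }u}\omega_k.\tag{4}$$
The second inequality holds because $P_u+P_{<u}=P_{<u}\prod(1+\omega_k)$, with the product over the tickets of value $u$.

Let $\mathcal K_u$ be the set of $k\in\{1,\dots,h'_u\}$ such that $h'_v<k$ at every scale $v$ with $u<v<u+B$. The tickets $(u-B+1,k)$ with $k\le h'_u$ have value $u$. So do the tickets $(a,k)$ with $u-B<a\le u$ and $k\in\mathcal K_u$. Hence
$$P_{<u}\sum_{k=1}^{h'_u}\omega_k\le P_u,\qquad P_{<u}\sum_{k\in\mathcal K_u}\omega_k\le P_u/B.\tag{5}$$

Suppose $\tilde X_i>0$, and let $(a,k)$ be the chosen ticket. Then $\tilde X_i\le\lambda^3/r_\beta$. We distinguish four cases.

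*Case 1: some scale $u\in[j_0,\beta]$ is crowded in $[m]$.* Then $A\supseteq Q_u$, so $\tilde X_i\le\gamma/\{(L+1)r_{j_0}\}$.

*Case 2: $\beta'\ge j_0$.* Then $\tilde X_i\le\lambda^3/r_{\beta'}$. This case contributes at most $\lambda^3\sum_{u\ge j_0}P_u/r_u$ to the mean.

Outside these two cases, $\beta'<j_0$, and the definition of $A$ gives $\max_{j_0\le u\le\beta}h'_u\ge k-1$.

*Case 3: this maximum equals $k-1$.* Let $u$ attain it. Then $k=h'_u+1$, $a>u-B$, $\beta'<u$ and $\beta\ge\max\{u,a\}$. Also
$$\sum_{a>u-B}\frac1{r_{\max\{u,a\}}}\le\frac{B+1/\gamma}{r_u}\le\frac{2B}{r_u}.$$
By a union bound and (3)–(5), this case contributes at most
$$\lambda^3\sum_{u\ge j_0}\frac{2B}{r_u}\,\omega_{h'_u+1}P_{<u}\le\lambda^3\sum_{u\ge j_0}\frac{2\gamma}{r_u}\Big(\frac1{L+1}+P_u\Big).$$

*Case 4: the maximum is at least $k$.* Let $u$ be the largest scale in $[j_0,\beta]$ with $h'_u\ge k$. Since $(a,k)$ is present and $\beta'<j_0$, every $v\in J_a$ with $v\ge j_0$ has $h'_v<k$. In particular $u\notin J_a$, so $u<a$.

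A scale $v\in(u,u+B)$ either satisfies $v\le\beta$ or lies in $J_a$. Either way $h'_v<k$, and so $k\in\mathcal K_u$. By (4) and (5), this case contributes at most
$$\lambda^3\sum_{u\ge j_0}\sum_{k\in\mathcal K_u}\sum_{a>u}\frac{\omega_kP_{<u}}{r_a}\le\lambda^3\sum_{u\ge j_0}\frac{P_u}{B\gamma r_u}=\lambda^3\sum_{u\ge j_0}\frac{\gamma P_u}{r_u}.$$

Adding the four cases and restoring the coin toss, we obtain
$$\mathbb E[X_i\mid p]\le\frac1{1+6\gamma}\sum_{u=0}^L\frac{1\{x_i\le r_u\}}{r_u}\Big\{(1+3\gamma)P_u+\frac{3\gamma}{L+1}\Big\}.$$
Now average over $p$. For fixed tickets, Lemma 1 applies to $b=r_{\beta'}$, with $r_{-\infty}=0$. It also applies to each constant $b=r_u$. Hence $\mathbb EX_i\le\alpha/m$. ∎

#### 3.2.3 Containment and running time

*Proof of Theorem 1.* Let $\mathcal W_t$ consist of the sets obtained from $[m]$ by at most $t$ operations $W\mapsto W^i$. Then $|\mathcal W_K|\le(m+1)^K$. Call the samples *good* if the following hold for all $j$, $k$ and $W\in\mathcal W_K$.

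- (G1) If $|F(W)|\ge r_j/\lambda$, then $|F(W)\cap T_{j,k}|\ge q_jr_j/\lambda^2$.
- (G2) If $|A_{j,k}([m])|<r_j/\lambda^3$, then $|A_{j,k}([m])\cap T_{j,k}|<q_jr_j/\lambda^2$.
- (G3) If $j$ is not crowded in $W$, then $|W\cap Q_j\cap T_{j,k}|\le2CM$.

These are automatic when $q_j=1$. Otherwise $q_jr_j=M$, and by the Chernoff bound each fails with probability at most $e^{-c\gamma^2M}$, for an absolute $c>0$. For (G2), note that $A_{j,k}([m])$ depends only on samples with second index below $k$. If $c_0$ is large enough, the samples are therefore good with probability at least $1-\gamma$. Assume they are.

**Containment.** When $F(W)\ne\varnothing$, let $j(W)$ be the least scale with $r_{j(W)}\ge|F(W)|$. We claim that, for every such $W\in\mathcal W_{K-k}$,
$$h_{j(W)}(W)\ge k,\qquad\text{and if }k\ge1,\quad F(W)\subseteq A_{j,k}(W)\ \text{ for all }j\ge j(W).\tag{6}$$

This is trivial for $k=0$. For $k\ge1$, take $i\in F(W)$. Neighbor-blindness gives $i\in F(W^i)$. With $u=j(W^i)$, self-consistency gives $i\in Q_u$ and monotonicity gives $u\le j(W)$. By induction $h_u(W^i)\ge k-1$, which proves the inclusion. Now (G1), together with the induction hypothesis $h_{j(W)}(W)\ge k-1$, proves the claim.

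We may assume $F([m])\neq\varnothing$. The ticket $(j([m]),K)$ is present with probability at least $1-\gamma$. In that case (6) gives $\beta\ge j([m])$ and $A\supseteq F([m])$, whichever ticket is chosen.

The size check in Step 2 passes: if $\beta$ is crowded then $A=Q_\beta$, and otherwise (G2) applies. The final coin fails with probability at most $9\gamma$. The total failure probability is at most $11\gamma\le\varepsilon$, provided good samples respect the time limit.

**Time.** To compute $\min\{h_j(W),k\}$ for all $j$, first find the crowded scales, whose score is $K$. For each other $j$ and each $k'\le k$, recurse on $(W^i,k-1)$ for every $i\in W\cap Q_j\cap T_{j,k'}$. By (G3), each call makes at most
$$2CMK(L+1)=(\gamma^{-1}\log m)^{O(1)}$$
recursive calls, and does $m(\gamma^{-1}\log m)^{O(1)}$ other work.

Step 1 needs one call on $([m],K)$ and one on each $([m]^i,K-1)$. The total time is $m^2(\gamma^{-1}\log m)^{O(K)}$, as claimed. Validity is Proposition 1. The output is self-consistent at level $\lambda^3\alpha\le(1+\varepsilon)\alpha$. ∎

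## 4 Computational limits

### 4.1 Exact covers

The first lower bound holds because IndBH can use up the entire error budget.

*Proof of Theorem 3(b).* Let $\mathbb D$ have maximum degree at most three, and let $2\le r\le m$. Deciding whether $\mathbb D$ has an independent set of size $r$ is NP-complete (Garey et al., 1976). Let $p^*$ have all $x_i=r$. If such a set exists, it is a certificate, so an $\varepsilon$-cover rejects something at $p^*$ with probability at least $1-\varepsilon$.

Suppose no such set exists. Orient the edges independently and uniformly. A node of degree $d$ is a sink with probability $2^{-d}$, and the sinks form an independent set. Given the orientation, treat the nodes independently:

- A sink of degree $d$ is made *low* with probability $2^d\alpha(r-1)/m$, which is at most $1-1/m$. It then receives $x_i$ uniform on $\{1,\dots,r-1\}$.
- A node that is not low receives $x_i=r$ with probability $\alpha/m$, and $p_i=1$ otherwise.

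Each $p_i$ depends only on its incident edges and its own randomness, so $\mathbb D$ is a dependency graph. Every $p_i$ is superuniform, with $\mathbb P(x_i\le s)=\alpha s/m$ for integers $1\le s<r$. Also $\mathbb P(p=p^*)\ge q:=(\alpha/m^2)^m$.

Let $b_i\in\{1,\dots,r-1\}$ be the largest $s$ such that $Q(s)\setminus N_i$ contains an independent set of size $s-1$. It is independent of $p_i$. The IndBH rejection set $R$ contains $i$ exactly when $x_i\le b_i$, and then $|R|\ge b_i$.

All members of $R$ are low, so $R$ is independent. A nonempty $R$ is therefore itself a certificate, which gives $|R|\le b_i$ for $i\in R$. Consequently
$$\mathbb P(R\ne\varnothing)=\sum_{i=1}^m\mathbb E\left[\frac{1\{x_i\le b_i\}}{b_i}\right]=\alpha.$$

Since IndBH rejects nothing at $p^*$, FDR control under the global null requires
$$\alpha\ge(1-\varepsilon)\alpha+q\,\mathbb P\{\mathcal R(p^*)\ne\varnothing\}.$$
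Thus $\mathbb P\{\mathcal R(p^*)\ne\varnothing\}\le\varepsilon/q$. Running the cover at $p^*$ decides the instance without error if $\varepsilon=0$, and with error at most $1/3$ if $\varepsilon=q/3$. ∎

### 4.2 The optimal procedure

We first simplify the recursion (1). Consider a graph on a set $V$ whose nodes have integer weights $\mu_v\ge1$ and integer thresholds $0\le t_v\le\mu(V)$, where $\mu(U)=\sum_{v\in U}\mu_v$. Let $U_v$ be $U$ with $v$ and its neighbors deleted. Define recursively
$$\Phi(U)=\{v\in U:t_v\le\mu(\Phi(U_v))\}.$$

For an integer $w>|V|$, form $\mathbb D$ by replacing each $v$ with a clique of $w\mu_v$ copies, and joining the copies of adjacent nodes. Give each copy of $v$ the value $x_i=wt_v$. Write $\overline U$ for the set of copies of nodes in $U$.

**Lemma 3.** *(i) $\Phi$ is nondecreasing in $U$.*

*(ii) If $\mu(\Phi(U))\ge t$, then the nodes of $\Phi(U)$ with threshold below $t$ already have total weight at least $t$.*

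*(iii) $F(\overline U)=\overline{\Phi(U)}$.*

*Proof.* All three parts use induction on the size of the set, and (i) is immediate. For (ii), there is nothing to prove unless some $v\in\Phi(U)$ has $t_v\ge t$. In that case, apply the induction hypothesis to $U_v$ and use (i).

For (iii), we show that $F(W)\cap\overline U=\overline{\Phi(U)}$ whenever $W$ consists of $\overline U$ and at most $|V|-|U|$ other nodes. If $i$ is a copy of $v\in U$, then $W^i$ has this form for $U_v$. By induction,
$$|\{i\}\cup F(W^i)|=w\mu(\Phi(U_v))+e,\qquad 1\le e\le|V|<w.$$
By (1), $i\in F(W)$ exactly when $t_v\le\mu(\Phi(U_v))$. ∎

*Proof of Theorem 3(a).* **Membership.** Let $F_k(W)$ be the $k$th gap chasing iterate with everything outside $W$ masked. Once $F_k$ has stabilized on all proper subsets of $W$, the set $F_{k+1}(W)$ is a fixed function of $F_k(W)$. The iterates decrease, so they stabilize on $W$ within $m$ further steps. Hence $F=F_{m^2+1}$, which a depth-first recursion computes in polynomial space.

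**Hardness.** Consider a formula $\mathsf Q_nz_n\cdots\mathsf Q_1z_1\,\phi$, where $n\ge3$ and $\phi$ is a disjunction of $s$ terms, each a conjunction of three literals on distinct variables. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973).

Let $a_\ell=1$ if $\mathsf Q_\ell=\exists$ and $a_\ell=2$ if $\mathsf Q_\ell=\forall$. Put
$$\Omega=n(2n+s+1),\qquad\Gamma=5n\Omega,\qquad\tau_1=\Gamma,\qquad\tau_{\ell+1}=\Gamma+(2\ell-2+a_\ell)\Omega.$$
The graph on $V$ has the following nodes and edges.

| Node | Weight | Threshold | Joined to |
|---|---|---|---|
| one anchor | $1$ | $0$ | nothing |
| each of the $2n$ literals | $1$ | $0$ | the other literals |
| each of the $s$ terms | $1$ | $4$ | the other terms, and the literals not in it |
| one gate | $\Gamma$ | $n+2$ | nothing |
| choice $c_{\ell,b}$, for $\ell\in[n]$, $b\in\{0,1\}$ | $\Omega$ | $\tau_\ell$ | $c_{\ell,1-b}$, and the literal falsified by $z_\ell=b$ |

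The first three rows have total weight $\Omega/n$, and $4<n+2<\tau_1<\tau_2<\cdots$.

Call $U$ an *$\ell$-position* if it contains the anchor, the gate, all terms, all choices of level at most $\ell$, both literals of $z_1,\dots,z_\ell$, and at least one literal of every other variable. It is *open* if it contains both literals of some variable beyond $z_\ell$. Otherwise it is *closed*, and its literals assign values to $z_{\ell+1},\dots,z_n$.

Let $\nu_\ell(U)$ be the weight that the gate and the choices of level at most $\ell$ contribute to $\Phi(U)$. We claim that, for every $\ell$-position,
$$\begin{aligned}U\text{ open}&\ \Longrightarrow\ \nu_\ell(U)=\Gamma+2\ell\Omega,\\U\text{ closed}&\ \Longrightarrow\ \big[\nu_\ell(U)\ge\tau_{\ell+1}\iff\mathsf Q_\ell z_\ell\cdots\mathsf Q_1z_1\,\phi\big].\end{aligned}\tag{7}$$

By Lemma 3(ii), each node can be decided by counting only nodes of lower threshold. A term therefore belongs to $\Phi(U)$ exactly when its three literals are in $U$. The gate belongs exactly when the literals and such terms number at least $n+1$. This proves (7) for $\ell=0$.

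For $\ell\ge1$, an $\ell$-position $U$ is an open $(\ell-1)$-position, so $\nu_{\ell-1}(U)=\Gamma+(2\ell-2)\Omega$. For $c=c_{\ell,b}$, the set $U_c$ is an $(\ell-1)$-position. It is open if $U$ is open, and otherwise extends the assignment by $z_\ell=b$.

The first three rows weigh less than $\Omega$, while $\nu_{\ell-1}$ and $\tau_\ell$ are multiples of $\Omega$. So $c\in\Phi(U)$ exactly when $\nu_{\ell-1}(U_c)\ge\tau_\ell$. If $U$ is open, both choices belong. If $U$ is closed, exactly the choices that make the remaining formula true belong. This proves (7).

We may assume that $z_n$ does not occur in $\phi$. The formula is then true exactly when $c_{n,0}\in\Phi(V)$. Lemma 3(iii), with $w=|V|+1$, completes the reduction. ∎

The same construction proves Theorem 3(c), as we show in Appendix A.

## 5 Discussion

### 5.1 Versus randomized pruning

Pruning also truncates gap chasing and randomizes, but it can discard the strongest discoveries. Take $k$ disjoint cliques of size $n>k+1$, all with $x_i=n$, and one isolated node with $p$-value zero.

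By induction, the $j$th iterate rejects the unmasked cliques if at least $j$ of them remain, and none of their nodes otherwise. So $\mathcal R^{(k)}$ rejects everything, while $\mathcal R^{(k+1)}$ rejects only the isolated node. The pruning in Appendix C of Nguyen and Fithian, started from $\mathcal R^{(k)}$, keeps that node with probability $1/m$. An $\varepsilon$-cover keeps it with probability at least $1-\varepsilon$.

### 5.2 Conclusion

On every graph, almost all of the power of the best graph-adapted procedure is available in time nearly linear in the size of the adjacency matrix. This is a worst-case asymptotic statement. Our constants are very large and we have not implemented either cover, so the existing exact algorithms remain preferable when the BH rejections form small components. Finding a practical cover, and the best exponent of $1/\varepsilon$ in Theorem 1, are open problems.

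## A Proof of Theorem 3(c)

Use the construction of Section 4.2 with every quantifier universal. Deciding whether $\phi$ is a tautology is coNP-complete. Let $\mathcal R$ be an $\varepsilon$-cover that never rejects a $p$-value equal to one. Put $\bar\mu=\mu(V)$ and $\zeta=\varepsilon+|V|/w$. All sets $U$ below contain the anchor.

A *state over $U$* is a vector that agrees with the constructed $p$-values on $\overline U$, and has at most $|V|-|U|$ other entries below one. By Lemma 3 and monotonicity, $\mathrm{SU}_{\mathbb D}$ rejects all of $\overline{\Phi(U)}$ at any such state. Let $e(U)$ be the supremum, over states, of
$$\mathbb E\Big[\big|\mathcal R\cap\overline{U\setminus\Phi(U)}\big|\big/|\mathcal R|\Big].$$
For $v\in U\setminus\Phi(U)$, write $d_v=t_v-\mu(\Phi(U_v))\ge1$.

**Lemma 4.** *The function $Y(U)=1+e(U)/\zeta$ satisfies*
$$Y(U)\le1+\sum_{v\in U\setminus\Phi(U)}\frac{\mu_v}{d_v}\,Y(U_v).$$

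*Proof.* Fix a state $p$ over $U$ and a copy $i$ of some $v\in U\setminus\Phi(U)$. Put $S=\mu(\Phi(U_v))$, which is at least one because of the anchor. Obtain $p'$ from $p$ by masking $N_i^\circ$ and setting $x_i=wS$. This is a state over $U_v$.

At $p'$, the optimal procedure rejects the $wS$ nodes of $\overline{\Phi(U_v)}$, and also rejects $i$ by (1). When $\mathcal R(p')$ contains these, $wS\,X_i(p')$ is the fraction of its rejections that lie in $\overline{\Phi(U_v)}$. At most $|V|$ of its rejections lie outside $\overline{U_v}$. Hence
$$wS\,\mathbb EX_i(p')\ge1-\zeta-e(U_v).\tag{8}$$

The node $v$ is a term, the gate or a choice, so $N_i^\circ$ splits into two cliques, one possibly empty. Starting from $p$, mask each clique according to its own fair coin. Then choose $p_i$ as follows.

- If both cliques are masked, set $x_i=wS$ with probability $4\alpha wS/m$.
- If neither is masked, set $x_i=wt_v$ with probability $4\alpha wd_v/m$.
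- In all other cases, set $p_i=1$.

These probabilities are at most one because $wt_v\le m$, and $p_i$ is superuniform. Entries outside $N_i$ are constant. For a node in either clique, the entries outside its neighborhood depend only on the other coin. So $\mathbb D$ is a dependency graph.

Validity with $\mathcal H_0=\{i\}$ gives
$$wS\,\mathbb EX_i(p')+wd_v\,\mathbb EX_i(p)\le1.$$
By (8), $\mathbb EX_i(p)\le\{\zeta+e(U_v)\}/(wd_v)$. Sum over the $w\mu_v$ copies of each $v$. ∎

**Dead sets.** Call $U$ *dead* if the gate is not in $\Phi(U)$. Subsets of dead sets are dead. By Lemma 3(ii), $\Phi(U)$ then contains no choice node. Each choice therefore has $d_v\ge\Gamma-\Omega\ge4n\Omega$, and the coefficients $\mu_v/d_v$ of the choices sum to at most $1/2$.

Passing to $U_v$ removes all terms if $v$ is a term, and removes the gate if $v$ is the gate. Let $Y_a$ be the maximum of $Y$ over dead sets that meet at most $a$ of these two classes. Lemma 4 gives
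$$Y_0\le1+Y_0/2,\qquad Y_a\le1+Y_a/2+\bar\mu Y_{a-1}\quad(a=1,2).$$
So $Y\le32\bar\mu^2$ on dead sets. Also, $U_v$ is dead whenever $v$ is a term, since it has no terms and at most three literals.

**Bad positions.** Call a closed $\ell$-position *bad* if its remaining formula is false and it contains no choice above level $\ell$. A bad $0$-position is dead, and for it we put $\kappa(U)=1$.

For $\ell\ge1$, (7) shows that $U\setminus\Phi(U)$ consists of some terms and $\kappa(U)\in\{1,2\}$ choices of level $\ell$. For each such choice $c$, the set $U_c$ is a bad $(\ell-1)$-position. Since $\tau_\ell=\Gamma+2(\ell-1)\Omega$,
$$d_c\ge\kappa(U_c)\Omega-\Omega/n\ge(1-1/n)\,\kappa(U_c)\,\Omega.$$

Suppose $\phi$ is not a tautology, so that $V$ is a bad $n$-position. Let $\psi_\ell$ be the maximum of $Y(U)/\kappa(U)$ over bad $\ell$-positions. Lemma 4 gives
$$\psi_0\le32\bar\mu^2,\qquad\psi_\ell\le33\bar\mu^3+\frac n{n-1}\,\psi_{\ell-1}.$$
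As $(n/(n-1))^n\le4$ and $n+1\le\bar\mu$, we get $\psi_n\le132\bar\mu^4$. Hence $e(V)\le264\zeta\bar\mu^4$.

**The reduction.** Take $\varepsilon=1/(2000\bar\mu^5)$ and $w=2000|V|\bar\mu^5$. Run $\mathcal R$ on the constructed input, and accept if it rejects every copy of both $c_{n,0}$ and $c_{n,1}$.

A tautology is accepted with probability at least $1-\varepsilon$. For any other formula, acceptance puts a fraction at least $1/\bar\mu$ of the rejections in $\overline{V\setminus\Phi(V)}$. Its probability is then at most $\bar\mu\,e(V)\le0.264$.

Both $m$ and $1/\varepsilon$ are polynomial in the length of $\phi$. The algorithm in (c) would therefore give coNP ⊆ BPP, and hence NP ⊆ BPP. ∎
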